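\documentclass[parskip=half, twoside=false]{scrartcl}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\braces}{\lbrace}{\rbrace}
\DeclarePairedDelimiter{\parens}{\lparen}{\rparen}
\DeclarePairedDelimiter{\bracks}{\lbrack}{\rbrack}
\DeclareMathOperator{\E}{\mathbb{E}}

\newcommand{\sn}[1]{\lvert #1 \rvert_{\infty}}
\newcommand{\lip}[1]{\lvert #1 \rvert_{\mathrm{Lip}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ls}{\Lambda^{s}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\hbu}{\widehat{\bu}}
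\newcommand{\hbF}{\widehat{\bF}}

\title{A Short Proof of Dense-grid Consistency for Functional Estimates of the Marginal Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short and elementary proof of the theorem of Papaspiliopoulos, Stumpf-F\'etizon and Weare that their functional estimator of the marginal likelihood converges uniformly, almost surely and in mean, when the simulation grid is refined and the number of samples per grid point stays fixed. The estimator is a mixture of Lipschitz functions whose weights are proportional to its own values. Jensen's inequality therefore bounds its Lipschitz norm by a sample average that does not involve the weights. The Arzel\`a--Ascoli theorem and a scalar law of large numbers then identify the limit. The proof uses no spectral gaps, matrix perturbation theory or uniform laws of large numbers, and it shows that two integrability assumptions of the original theorem can be dropped.
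  \par\vskip\baselineskip\noindent
  \textbf{Keywords:} umbrella sampling, normalizing constants, Gibbs sampler, uniform consistency
  \par\vskip\baselineskip\noindent
  \textbf{MSC2020 subject classifications:} Primary 65C05; Secondary 62F15, 60J05
\end{abstract}

\section{Introduction}
\label{sec:intro}

This article is about Monte Carlo estimation of the \emph{marginal likelihood} as a function of a continuous hyperparameter. \citet{psw}, henceforth PSW, introduced an estimator of this function based on umbrella sampling. Their main theoretical result (their Theorem 5) says that it is uniformly consistent as the simulation grid becomes dense, even with a single sample per grid point. We make two contributions. The first is a much shorter proof of that theorem. The second, which comes out of the same argument, is the removal of two of its assumptions.

The statistical problem involves data $y$, latent variables $\theta$ and a hyperparameter $\lambda \in \Lambda$ with prior density $p(\lambda)$. The goal is to recover, up to a constant factor, the function
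\begin{equation*}
  z(\lambda) = \int \psi_{\lambda}(\theta) \dd\theta, \qquad \psi_{\lambda}(\theta) = p(y | \theta, \lambda)\, p(\theta | \lambda),
\end{equation*}
from posterior samples of $\theta$ drawn at $L$ values of $\lambda$. The \emph{Eigenvector Method for Umbrella Sampling} (EMUS) of \citet{thiede} builds an $L \times L$ stochastic matrix from the samples and estimates the grid values of $z(\lambda)p(\lambda)$ by its stationary vector. The functional estimator interpolates this vector. When $L$ grows and the effort per grid point does not, no row of the matrix is estimated consistently, and the stationary vector depends on all the rows at once. Any proof of consistency has to deal with this dependence.

The route taken by PSW is to compare the random matrix with its expectation. A perturbation identity expresses the error through a random matrix product and a group inverse. The former is controlled by moment calculations, and the latter by showing that the spectral gap of a discretized Gibbs sampler converges to that of the continuous one. This gives their Theorem 4, on the errors at the grid points, and uniform laws of large numbers then extend the control to all of $\Lambda$. The argument draws on seventeen supplementary lemmas.

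Another route, familiar from the numerical analysis of integral equations, is to work with the interpolant from the start and to use compactness in a space of continuous functions \citep{anselone, luxburg}. The obstacle here is that the interpolant is built from random functions that are not uniformly bounded, and that its normalization controls only its average over the grid. Convergence in mean also requires a bound that holds on unlikely samples.

We take the second route, and overcome the obstacle with a deterministic inequality. The estimator $\hu$ is a mixture of $N$ functions $k_{1}, \dots, k_{N}$, one per sample, with weights at most $\sup \hu / N$. If $\norm{\cdot}$ denotes the sum of the supremum norm and the Lipschitz constant, Jensen's inequality gives
\begin{equation*}
  \norm{\hu}^{2} \leq \norm{\hu} \cdot \frac{1}{N} \sum_{j=1}^{N} \norm{k_{j}}^{2}.
\end{equation*}
After dividing by $\norm{\hu}$, the stationary vector has disappeared from the right-hand side. This one bound provides both the compactness needed for almost sure convergence and the integrability needed for convergence in mean.

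\section{Eigenvector methods}
\label{sec:emus}

Section \ref{ssec:emus} defines the estimator, in the notation of PSW and with their names for the assumptions. Section \ref{ssec:gibbs} characterizes its intended limit as the only fixed point of an integral operator. Section \ref{ssec:lit} relates our argument to earlier work.

\subsection{EMUS and its functional extension}
\label{ssec:emus}

Let $\Lambda \subset \mathbb{R}^{d}$ be compact, let $\psi_{\lambda}(\theta) \geq 0$, and write $\pi_{\lambda}(\theta) = \psi_{\lambda}(\theta)/z(\lambda)$. As in PSW, $\psi_{\lambda}(\theta) p(\lambda)$ is continuous in $\lambda$ for every $\theta$, and $z(\lambda) p(\lambda)$ is continuous and positive. (For the positivity, see their Proposition 2 and Lemmas 3 and 6.) Given a grid $\Ls = \braces{\lambda_{1}, \dots, \lambda_{L}}$, a total of $N$ samples is drawn as follows:
\begin{itemize}
  \item[] (EqSample) At each $\lambda_{\ell}$ there are $N/L$ samples $\theta_{\ell}^{(n)}$, each with density $\pi_{\lambda_{\ell}}$.
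  \item[] (IndSample) The $L$ groups of samples are independent.
\end{itemize}
Define
\begin{equation}
  \label{eq:hf}
  \hf(\lambda_{i}, \lambda) = \frac{L}{N} \sum_{n=1}^{N/L} \frac{\psi_{\lambda}(\theta_{i}^{(n)})\, p(\lambda)}{\sum_{\ell=1}^{L} \psi_{\lambda_{\ell}}(\theta_{i}^{(n)})\, p(\lambda_{\ell})}, \qquad \hbF_{i,j} = \hf(\lambda_{i}, \lambda_{j}).
\end{equation}
The denominators are almost surely positive, and $\hbF$ is a stochastic matrix. The EMUS estimator is a nonnegative solution of $\hbu = \hbF^{\mathsf{T}} \hbu$, scaled so that
\begin{equation*}
  (SumToL) \quad \sum_{\ell=1}^{L} \hbu_{\ell} = L.
\end{equation*}
It is unique when $\psi$ is positive; otherwise any measurable choice is allowed. The functional estimator is
\begin{equation}
  \label{eq:hu}
  \hu(\lambda) = \sum_{\ell=1}^{L} \hbu_{\ell}\, \hf(\lambda_{\ell}, \lambda), \qquad \lambda \in \Lambda,
\end{equation}
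and the eigenvector equation says that $\hu(\lambda_{\ell}) = \hbu_{\ell}$. We write $u(\lambda)$ for the multiple of $z(\lambda)p(\lambda)$ whose grid values $\bu_{\ell} = u(\lambda_{\ell})$ also sum to $L$.

\begin{remark}
  \label{rmk:ind}
  PSW word (IndSample) as independence of the rows of $\hbF$, and use it in the form given above (see their Lemmas 4 and 18). Appendix \ref{app:rows} shows that the dense-grid theorem holds under either reading.
\end{remark}

\subsection{The limiting Gibbs kernel}
\label{ssec:gibbs}

From now on, except in Section \ref{ssec:fixed}, we work in the setting of the dense-grid theorem:
\begin{equation*}
  (1dRegGrid) \quad \Lambda = [0,1], \qquad \lambda_{\ell} = \ell/L.
\end{equation*}
For a function $h$ on $\Lambda$ let $\norm{h} = \sn{h} + \lip{h}$, where $\lip{h}$ is the Lipschitz constant. Comparing $h$ with $h(\lambda_{\ell})$ on each cell of the grid gives
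\begin{equation}
  \label{eq:riemann}
  \abs*{\frac{1}{L} \sum_{\ell=1}^{L} h(\lambda_{\ell}) - \int_{0}^{1} h(\lambda) \dd\lambda} \leq \frac{\lip{h}}{2L}.
\end{equation}

Normalize $\psi_{\lambda}(\theta) p(\lambda)$ to a joint probability density. Let $\pi(\lambda) \propto z(\lambda)p(\lambda)$ and $m(\theta)$ be its marginals, and $\pi_{\theta}(\lambda)$ the conditional density of $\lambda$, so that
\begin{equation}
  \label{eq:bayes}
  \pi(\lambda)\, \pi_{\lambda}(\theta) = m(\theta)\, \pi_{\theta}(\lambda).
\end{equation}
Points with $m(\theta) = 0$ can be discarded, since by continuity every $\pi_{\lambda}$ vanishes there. The $\lambda$-component of the Gibbs sampler has transition density $g$, and acts on densities through the operator $T$, where
\begin{equation*}
  g(\lambda, \lambda') = \int \pi_{\lambda}(\theta)\, \pi_{\theta}(\lambda') \dd\theta, \qquad (Th)(\lambda') = \int_{0}^{1} h(\lambda)\, g(\lambda, \lambda') \dd\lambda.
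\end{equation*}
This operator preserves nonnegativity and integrals. By \eqref{eq:bayes} we have $\pi(\lambda) g(\lambda, \lambda') = \pi(\lambda') g(\lambda', \lambda)$, and hence $T\pi = \pi$. We need two of the assumptions that PSW make on the model:
\begin{gather*}
  (Irred) \quad \text{$g$ is the transition density of an irreducible chain on $\Lambda$}, \\
  (SupCond) \quad K = \sup_{\lambda} \parens*{\int \norm{\pi_{\theta}}^{8}\, \pi_{\lambda}(\theta) \dd\theta}^{1/8} < \infty.
\end{gather*}
The second is stated there, equivalently, as separate conditions on $\sn{\pi_{\theta}}$ and $\lip{\pi_{\theta}}$.

\begin{lemma}[Uniqueness of the fixed point]
  \label{lem:gibbs}
  Assume (SupCond) and (Irred). Then $\norm{Th} \leq K \int \abs{h}$, and $g$ is Lipschitz in each argument, uniformly in the other. If $e$ is continuous, $Te = e$ and $\int e = 0$, then $e = 0$.
  \begin{proof}
    As a mixture of the $\pi_{\theta}$, the function $g(\lambda, \cdot)$ has norm at most $K$. This gives the bound on $Th$, and in particular $\norm{\pi} \leq K$. Regularity in the first argument follows from $g(\lambda, \lambda') = \pi(\lambda') g(\lambda', \lambda) / \pi(\lambda)$ and $\min \pi > 0$.

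    If $e = Te$, its positive part satisfies $e^{+} \leq Te^{+}$. The two sides are continuous and have the same integral, so they are equal. By continuity of $g(\cdot, \lambda')$, this forces $g(\lambda, \lambda') = 0$ whenever $e(\lambda) > 0 \geq e(\lambda')$. Thus the chain cannot leave the open set $\braces{e > 0}$, and likewise it cannot leave $\braces{e < 0}$. By (Irred) one of these sets is empty, and $\int e = 0$ then gives $e = 0$.
  \end{proof}
\end{lemma}

\subsection{Related consistency arguments}
\label{ssec:lit}

Proving that stationary distributions converge by showing that every limit point is stationary for the limiting chain is a classical device; see, for example, \citet{karr}. Its counterpart in the uniform norm is the theory of collectively compact operators \citep{anselone}. The closest precedent for our method is \citet{luxburg}, who use that theory for eigenvectors of random graph Laplacians built from a fixed continuous kernel that is bounded away from zero. \citet{rosasco} obtain rates for such problems by working in a Hilbert space of smooth functions, an idea that we borrow in Appendix \ref{app:rate}. Our proofs do not rely on the theorems of these works.

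The observation that multiplication by $\hbF$ has a smoothing effect is due to PSW, who use it inside their perturbation identity. What we add is Proposition \ref{prop:bound} below, which turns this smoothing into a bound on the estimator itself.

Among neighbouring results, \citet{dinh} study the invariant distribution of the griddy Gibbs sampler, where the perturbation of the kernel is deterministic. \citet{doss} prove uniform consistency of other marginal likelihood estimators by empirical process methods. For EMUS, \citet{dinner} analyze the asymptotic variance, and \citet{lee} give non-asymptotic relative error bounds when each window receives sufficiently many samples.

\section{A bound on the functional estimator}
\label{sec:bound}

List all the samples as $\theta_{1}, \dots, \theta_{N}$, and let $t_{j} \in \Ls$ be the grid point at which $\theta_{j}$ was drawn. Put
\begin{equation*}
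  x(\theta) = \norm{\pi_{\theta}}, \qquad s(\theta) = \frac{1}{L} \sum_{\ell=1}^{L} \pi_{\theta}(\lambda_{\ell}), \qquad x_{j} = x(\theta_{j}), \qquad s_{j} = s(\theta_{j}).
\end{equation*}
Since $\pi_{\theta}$ integrates to one, \eqref{eq:riemann} gives
\begin{equation}
  \label{eq:s}
  \abs{s_{j} - 1} \leq \frac{x_{j}}{2L}.
\end{equation}
The ratio in \eqref{eq:hf} equals $\pi_{\theta}(\lambda) / (L s(\theta))$ at $\theta = \theta_{i}^{(n)}$. Therefore \eqref{eq:hu} and (SumToL) can be written as
\begin{equation}
  \label{eq:fixed}
  \hu = \frac{1}{N} \sum_{j=1}^{N} \hu(t_{j})\, \frac{\pi_{\theta_{j}}}{s_{j}}, \qquad \frac{1}{N} \sum_{j=1}^{N} \hu(t_{j}) = 1.
\end{equation}
These two identities alone control the size and the smoothness of $\hu$.

\begin{proposition}
  \label{prop:bound}
  Whenever the $x_{j}$ are finite,
  \begin{equation*}
    \norm{\hu} \leq \max_{j} \frac{x_{j}}{s_{j}} \qquad \text{and} \qquad \norm{\hu} \leq \frac{1}{N} \sum_{j=1}^{N} \parens*{\frac{x_{j}}{s_{j}}}^{2}.
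  \end{equation*}
  \begin{proof}
    The weights $w_{j} = \hu(t_{j})/N$ are nonnegative and sum to one, and \eqref{eq:fixed} gives $\norm{\hu} \leq \sum_{j} w_{j} x_{j}/s_{j}$. This proves the first bound, so $0 < \norm{\hu} < \infty$. By Jensen's inequality and $w_{j} \leq \norm{\hu}/N$,
    \begin{equation*}
      \norm{\hu}^{2} \leq \sum_{j=1}^{N} w_{j} \parens*{\frac{x_{j}}{s_{j}}}^{2} \leq \frac{\norm{\hu}}{N} \sum_{j=1}^{N} \parens*{\frac{x_{j}}{s_{j}}}^{2}. \qedhere
    \end{equation*}
  \end{proof}
\end{proposition}

\section{Consistency theory}
\label{sec:theory}

In both asymptotic regimes of PSW, consistency follows because the estimates stay in a compact set and their limit points solve an equation with only one solution. We begin with the fixed grid, where compactness is automatic. That case is included for completeness and is not used afterwards. Our main result is Theorem \ref{thm:dense}.

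\subsection{Fixed-grid consistency}
\label{ssec:fixed}

The following is Theorem 3 of PSW, without their second-moment condition (Sup2Int). The proof is a small variation on theirs. It uses the law of large numbers of \citet{mourier}: averages of i.i.d.\ elements of a separable Banach space with finite expected norm converge to their expectation almost surely. By uniform integrability, they also converge in mean.

\begin{theorem}
  \label{thm:fixed}
  Fix a grid in the compact set $\Lambda$, and let $\psi$ be positive. Assume (EqSample) with independent samples at each grid point, (SumToL), and
  \begin{equation*}
    (SupInt) \quad \int \sup_{\lambda} \psi_{\lambda}(\theta)\, p(\lambda) \dd\theta < \infty.
  \end{equation*}
  Then $\sn{\hu - u} \to 0$ almost surely and in mean as $N \to \infty$.
  \begin{proof}
    Write $\hf_{i} = \hf(\lambda_{i}, \cdot)$ and $f_{i} = \E \hf_{i}$. The expected supremum of a ratio in \eqref{eq:hf} is at most the integral in (SupInt) divided by $z(\lambda_{i}) p(\lambda_{i})$. Hence $\sn{\hf_{i} - f_{i}} \to 0$ almost surely and in mean. Since $\sum_{i} \bu_{i} \pi_{\lambda_{i}}(\theta)$ is proportional to the denominator in \eqref{eq:hf}, we have $\sum_{i} \bu_{i} f_{i} = u$. So $\bu$ is stationary for the positive stochastic matrix $\bF = \E \hbF$, and it is the only such vector with sum $L$. Almost surely $\hbF \to \bF$, so every limit point of the bounded sequence $\hbu$ is stationary for $\bF$. Thus $\hbu \to \bu$ almost surely and in mean. Finally,
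    \begin{equation*}
      \sn{\hu - u} \leq \sum_{i=1}^{L} \parens*{\abs{\hbu_{i} - \bu_{i}}\, \sn{f_{i}} + L\, \sn{\hf_{i} - f_{i}}}. \qedhere
    \end{equation*}
  \end{proof}
\end{theorem}

\subsection{Dense-grid consistency}
\label{ssec:dense}

Now $L \to \infty$ with $N/L$ fixed. Samples at the same grid point may be dependent, and nothing is assumed about how the samples for different values of $L$ are related. Independence enters only through Cantelli's fourth-moment argument, which we recall.

\begin{lemma}[Scalar law of large numbers]
  \label{lem:lln}
  Assume (EqSample) and (IndSample), and let $\phi$ satisfy $\sup_{\lambda} \int \phi(\lambda, \theta)^{4} \pi_{\lambda}(\theta) \dd\theta < \infty$. Then $M = N^{-1} \sum_{j} \phi(t_{j}, \theta_{j})$ satisfies $\E (M - \E M)^{4} = O(L^{-2})$, and $M - \E M \to 0$ almost surely.
  \begin{proof}
    Grouping by grid point, $M - \E M = L^{-1} \sum_{\ell} Z_{\ell}$, where the $Z_{\ell}$ are independent and centered, with fourth moments bounded by a constant $c$. In the expansion of $\E (\sum_{\ell} Z_{\ell})^{4}$ only the terms $\E Z_{i}^{4}$ and $\E Z_{i}^{2} Z_{j}^{2}$ survive, so it is at most $3cL^{2}$. Consequently $\sum_{L} (M - \E M)^{4}$ has finite expectation, and its terms tend to zero almost surely.
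  \end{proof}
\end{lemma}

The next statement is Theorem 5 of PSW, with their assumptions (Sup8Int) and (Lip8Int) omitted.

\begin{theorem}
  \label{thm:dense}
  Assume (EqSample) with $N/L$ fixed, (SumToL), (1dRegGrid), (IndSample), (Irred) and (SupCond). Then
  \begin{equation*}
    \lim_{L \to \infty} \sup_{\lambda \in \Lambda} \abs{\hu(\lambda) - \pi(\lambda)} = 0 \; (a.s.), \qquad
    \lim_{L \to \infty} \E \bracks*{\sup_{\lambda \in \Lambda} \abs{\hu(\lambda) - \pi(\lambda)}} = 0.
  \end{equation*}
  \begin{proof}
    Apply Lemma \ref{lem:lln} to $\phi = x(\theta)^{2}$ and to the countably many functions $\phi = \lambda^{k} \pi_{\theta}(r)$, with $k = 0, 1, \dots$ and $r \in \Lambda$ rational. In the latter case $\E M$ is a Riemann sum of the continuous function $\lambda^{k} g(\lambda, r)$. Hence, on a single event of probability one,
    \begin{equation}
      \label{eq:lln}
      \limsup_{L \to \infty} \frac{1}{N} \sum_{j=1}^{N} x_{j}^{2} \leq K^{2}, \qquad \lim_{L \to \infty} \frac{1}{N} \sum_{j=1}^{N} h(t_{j})\, \pi_{\theta_{j}}(r) = (Th)(r),
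    \end{equation}
    for all polynomials $h$ and all rational $r$. In the first two steps we fix an outcome in this event.

    \emph{Compactness.} The first part of \eqref{eq:lln} implies $\max_{j} x_{j} = O(\sqrt{L})$, so $\max_{j} \abs{s_{j} - 1} \to 0$ by \eqref{eq:s}. Proposition \ref{prop:bound} now gives $\limsup_{L} \norm{\hu} \leq K^{2}$. By the Arzel\`a--Ascoli theorem, every subsequence of the estimates has a further subsequence that converges uniformly.

    \emph{The limit.} Suppose that $\hu \to v$ uniformly along a subsequence. Then $v$ is continuous, and $\int v = 1$ by (SumToL). For a polynomial $h$ and a rational $r$, \eqref{eq:fixed} gives
    \begin{equation*}
      \abs*{\hu(r) - \frac{1}{N} \sum_{j=1}^{N} h(t_{j})\, \pi_{\theta_{j}}(r)} \leq \max_{j} \abs*{\frac{\hu(t_{j})}{s_{j}} - h(t_{j})} \cdot \frac{1}{N} \sum_{j=1}^{N} x_{j}.
    \end{equation*}
    Passing to the limit with \eqref{eq:lln}, we get $\abs{v(r) - (Th)(r)} \leq K \sn{v - h}$. Letting $h$ tend to $v$ uniformly shows that $v = Tv$ at the rationals, and hence everywhere by continuity. Lemma \ref{lem:gibbs}, applied to $v - \pi$, yields $v = \pi$. This proves that $D = \sn{\hu - \pi} \to 0$ almost surely.

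    \emph{Convergence in mean.} We claim that
    \begin{equation}
      \label{eq:AB}
      \norm{\hu} \leq A + B, \qquad A = \frac{4}{N} \sum_{j=1}^{N} x_{j}^{2}, \qquad B = \sum_{j:\, x_{j} > L} \frac{x_{j}}{s_{j}}.
    \end{equation}
    If all $s_{j} \geq 1/2$, the second bound of Proposition \ref{prop:bound} gives $\norm{\hu} \leq A$. If some $s_{i} < 1/2$, then $x_{i} > L$ by \eqref{eq:s}, and so $x_{i}/s_{i} > 2L$. On the other hand, $x_{j} \leq L$ implies $x_{j}/s_{j} \leq 2L$. The largest ratio is therefore a term of $B$, and the first bound gives $\norm{\hu} \leq B$.

    By Jensen's inequality, $\E A^{2} \leq 16 K^{4}$. By \eqref{eq:bayes}, $L^{-1} \sum_{\ell} \pi_{\lambda_{\ell}}(\theta) \leq m(\theta) s(\theta) / \min \pi$, so the denominator in $B$ cancels when we take expectations:
    \begin{equation}
      \label{eq:EB}
      \E B = N \int_{\braces{x > L}} \frac{x(\theta)}{s(\theta)} \cdot \frac{1}{L} \sum_{\ell=1}^{L} \pi_{\lambda_{\ell}}(\theta) \dd\theta
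      \leq \frac{N}{\min \pi} \int_{\braces{x > L}} x(\theta)\, m(\theta) \dd\theta
      \leq \frac{N K^{8}}{L^{7} \min \pi}.
    \end{equation}
    The last step uses $\int x^{8} m \dd\theta \leq K^{8}$, which holds because $m$ is a mixture of the $\pi_{\lambda}$. Since $\sn{\pi} \leq K$, we have $D \leq \min(D, K + A) + B$. The first term tends to zero almost surely and has bounded second moment, so its expectation tends to zero. So does $\E B$, by \eqref{eq:EB}.
  \end{proof}
\end{theorem}

\section{Discussion}
\label{sec:disc}

The proof of Theorem \ref{thm:dense} never has to describe how the stationary vector depends on the samples. Proposition \ref{prop:bound} confines the estimator to a compact set of functions, and on that set it can be replaced by a deterministic polynomial. Irreducibility is used only to make the fixed point unique. The same bound also leads to quantitative statements: Appendix \ref{app:rate} shows that the expected uniform error is $O(N^{-1/2})$, the rate seen in the experiments of PSW. The constant in that result comes from compactness, so it says nothing about the good behaviour that they observe when the Gibbs sampler mixes slowly. We have also kept to their one-dimensional grid. In higher dimensions \eqref{eq:s} holds with the mesh width in place of $1/L$, and the moment condition would have to be adjusted accordingly.

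\appendix

\section{Appendix on the independence assumption}
\label{app:rows}

Here we justify Remark \ref{rmk:ind}, by showing that Theorem \ref{thm:dense} remains true if only the rows of $\hbF$ are assumed independent.

Let $W_{\ell}$ be the tuple of functions $\pi_{\theta}$ attached to the samples at $\lambda_{\ell}$. It takes values in the Polish space $C[0,1]^{N/L}$ and determines row $\ell$ of $\hbF$. The estimator, and the proof of its almost sure convergence, involve the samples only through these tuples. For every $L$ and $\ell$, use fresh randomness to draw $W_{\ell}'$ from the conditional law of $W_{\ell}$ given row $\ell$. For each $L$, the $W_{\ell}'$ are independent, have the same marginal laws as the $W_{\ell}$, and almost surely produce the same matrix $\hbF$. Theorem \ref{thm:dense}, applied to them with the same vector $\hbu$, shows that $\max_{\ell} \abs{\hbu_{\ell} - \pi(\lambda_{\ell})} \to 0$ almost surely.

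For the original samples, $\mathbb{P}(\max_{j} x_{j} > \sqrt{L}) \leq N K^{8} / L^{4}$, which is summable in $L$. By Borel--Cantelli, \eqref{eq:s} and Proposition \ref{prop:bound}, almost surely $\norm{\hu} \leq 2\sqrt{L}$ for all large $L$. Every point of $\Lambda$ is within $1/L$ of the grid, so
\begin{equation*}
  \sn{\hu - \pi} \leq \max_{\ell} \abs{\hbu_{\ell} - \pi(\lambda_{\ell})} + \frac{2\sqrt{L} + K}{L} \to 0 \; (a.s.).
\end{equation*}
The step from almost sure convergence to convergence in mean did not use independence.

\section{Appendix on the rate of convergence}
\label{app:rate}

The following complement is not needed for Theorem \ref{thm:dense}. Its second claim is the mean-square conclusion of Theorem 4 of PSW, obtained here under (SupCond) in place of their weaker moment condition (Cond).

\begin{proposition}
  \label{prop:rate}
  Under the assumptions of Theorem \ref{thm:dense},
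  \begin{equation*}
    \E \sn{\hu - \pi} = O(L^{-1/2}), \qquad \E \abs{\hbu - \bu}_{2}^{2} = O(1).
  \end{equation*}
  \begin{proof}
    We write $C$ for constants that do not depend on $L$. First, every continuous $e$ satisfies
    \begin{equation}
      \label{eq:stable}
      \sn{e} \leq C \parens*{\sn{e - Te} + \abs*{\int e}}.
    \end{equation}
    Otherwise there are $e_{k}$ with $\sn{e_{k}} = 1$ for which the bracket tends to zero. Since $\norm{Te_{k}} \leq K$, a subsequence of $Te_{k}$, and hence of $e_{k}$, converges uniformly. Its limit contradicts Lemma \ref{lem:gibbs}.

    Let $G$ be the event that $N^{-1} \sum_{j} x_{j}^{2} \leq K^{2} + 1$. By Lemma \ref{lem:lln}, $\mathbb{P}(G^{c}) \leq C L^{-2}$. On $G$, for large $L$, all $s_{j} \geq 1/2$. Then $\norm{\hu} \leq C$ by Proposition \ref{prop:bound}, and $\abs{\int \hu - 1} \leq C/L$ by \eqref{eq:riemann}. Define the independent centered random functions $\xi_{\ell} = (L/N) \sum_{j:\, t_{j} = \lambda_{\ell}} \pi_{\theta_{j}} - g(\lambda_{\ell}, \cdot)$. By \eqref{eq:fixed},
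    \begin{equation*}
      \hu - T\hu = \frac{1}{N} \sum_{j} \hu(t_{j}) \parens*{\frac{1}{s_{j}} - 1} \pi_{\theta_{j}} + \parens*{\frac{1}{L} \sum_{\ell} \hbu_{\ell}\, g(\lambda_{\ell}, \cdot) - T\hu} + \frac{1}{L} \sum_{\ell} \hbu_{\ell}\, \xi_{\ell}.
    \end{equation*}
    On $G$, the first term has supremum norm at most $C/L$ by \eqref{eq:s}, and so does the second by \eqref{eq:riemann} and Lemma \ref{lem:gibbs}. Summation by parts bounds the third by $\norm{\hu} R$, where
    \begin{equation*}
      R = \frac{\sn{S_{L}}}{L} + \frac{1}{L^{2}} \sum_{k < L} \sn{S_{k}}, \qquad S_{k} = \sum_{\ell \leq k} \xi_{\ell}.
    \end{equation*}
    Each $S_{k}$ is Lipschitz with integral zero, so $\sn{S_{k}}^{2} \leq \int (S_{k}')^{2}$. A difference quotient of $S_{k}$ is a sum of $k$ independent centered variables with variances at most $K^{2}$, so Fatou's lemma gives $\E \int (S_{k}')^{2} \leq k K^{2}$. Hence $\E R^{2} \leq 4K^{2}/L$. With $D = \sn{\hu - \pi}$, inequality \eqref{eq:stable} for $e = \hu - \pi$ now yields $\E[D^{2} \mathbf{1}_{G}] \leq C/L$.

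    On the complement, \eqref{eq:AB}, \eqref{eq:EB} and Cauchy--Schwarz give $\E[D \mathbf{1}_{G^{c}}] \leq C\, \mathbb{P}(G^{c})^{1/2} + \E B \leq C/L$. This proves the first claim. For the second, \eqref{eq:riemann} gives $\max_{\ell} \abs{\bu_{\ell} - \pi(\lambda_{\ell})} \leq C/L$, so that $\abs{\hbu - \bu}_{2}^{2} \leq 2LD^{2} + C/L$. We use this bound on $G$, and on $G^{c}$ the bound $\abs{\hbu - \bu}_{2}^{2} \leq 4L^{2}$ that follows from (SumToL).
  \end{proof}
\end{proposition}

\end{document}
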